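# Limits of Admissible Heuristics for A\*: Pseudorandom Scrambles of the Rubik's Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* returns optimal solutions when its heuristic is admissible, and recent work tries to learn small neural networks that are both admissible and accurate. We show that no such networks exist for the $n\times n\times n$ Rubik's Cube, under a cryptographic assumption that follows from the hardness of factoring. First, we construct scrambles of $n^{1+\varepsilon}$ moves that no polynomial-size circuit can distinguish from uniformly random states. Every admissible heuristic of polynomial size therefore has average value at most $n^{1+\varepsilon}$, although the average distance is $\Theta(n^2/\log n)$. Second, we prove that with any such heuristic, A\* expands $|V|^{1-o(1)}$ of the $|V|$ states from almost every start. The scrambles also rule out efficient solvers with approximation ratio $n^{1-\varepsilon}$, and we give a solver with ratio $O(n/\log n)$. For cost-partitioned pattern databases and for sums of local features, we prove nearly tight bounds with no assumption.

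## 1 Introduction

The running time of A\* (Hart et al., 1968) depends on how closely its heuristic $h$ approaches the true distance $h^*$. Its optimality guarantee depends on *admissibility*, the condition $h\le h^*$. On the Rubik's Cube, admissible heuristics have traditionally come from pattern databases (PDBs) (Culberson & Schaeffer, 1998; Korf, 1997), which need a great deal of memory. Neural networks guide the search well with far less memory, but they give up admissibility (Agostinelli et al., 2019).

Futuhi & Sturtevant (2025) state the resulting goal as an optimization problem: maximize the average heuristic value, subject to admissibility, with a model that is as small as possible. They give a loss function for this problem and, following Sakaue & Oki (2022), bound the number of training samples needed for generalization. Such bounds compare a learned heuristic with the best one in its class. They leave a prior question open: *Does any small model represent an admissible heuristic that makes A\* fast?* We answer it for the Rubik's Cube as the side length $n$ grows, in two steps.

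First, we bound the optimum of the optimization problem. A short sequence of moves can evaluate a Boolean formula on all $\Theta(n^2)$ clusters of stickers simultaneously. With a pseudorandom function as the formula, this produces states that are close to the goal but look uniformly random (Theorem 1). An admissible heuristic must be low on these states, so a small one must be low almost everywhere. Under the subexponential form of our assumption, the best average value at model size $S$ is
$$n\,(\log S)^{\Theta(1)},$$
whereas the average of $h^*$ is $\Theta(n^2/\log n)$ (Theorem 2).

Second, we determine the effect on search. With any admissible heuristic of polynomial size, A\* expands $|V|^{1-o(1)}$ states from almost every start (Theorem 4). This remains true if the heuristic may overestimate by a factor of $n^{1-\varepsilon}$. No other efficient solver can guarantee suboptimality $n^{1-\varepsilon}$ either, and this exponent is tight (Theorem 5).

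These results concern representation, so they apply to every architecture, loss function and training set. They assume pseudorandom functions of logarithmic depth. Removing all assumptions would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, since otherwise $h^*$ itself has polynomial size. For PDBs and for networks that sum local features, our bounds are unconditional (Theorem 6).

## 2 Background

We consider a unit-cost state space $V$ with one state $goal$. A heuristic is a function $h:V\to\mathbb R_{\ge0}$, and $\mathrm{avg}(h)$ is its mean over $V$. Probabilities over $s\in V$ refer to the uniform distribution. Asymptotic statements concern a sequence of heuristics, one for each $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**A\* Algorithm.** A\* repeatedly expands a state in `OPEN` that minimizes $f=g+h$, and it stops when it selects $goal$. It reopens a closed state whenever it finds a cheaper path to that state. Ties may be broken in any way.

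**Definition 1.** A\* is *nearly exhaustive* with $h$ if, for every $\delta>0$, it expands at least $|V|^{1-\delta}$ distinct states from a $1-o(1)$ fraction of all start states.

**The Rubik's Cube.** Let $R=(n-1)/2$, and call $-R,-R+1,\dots,R$ the *levels*. A *position* is a point of $\mathbb R^3$ with one coordinate equal to $\pm n/2$ and the other two equal to levels. A *move* chooses an axis, a level and an angle of $90^\circ$, $180^\circ$ or $270^\circ$, and rotates the positions at that level. At level $\pm R$ it also rotates the adjacent face. There are $9n$ moves, and they generate a group $G$.

A *word* is a sequence of moves, applied from left to right. The state $goal$ gives each face its own color, and $V$ is the set of colorings reachable from it. We write $s\cdot w$ for the result of applying $w$ to $s$.

**Proposition 1** (Demaine et al., 2011). *We have $\ln|V|=\Theta(n^2)$, and $h^*(s)=O(n^2/\log n)$ for every $s\in V$.*

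Put $D=\ln|V|/\ln(9n+1)=\Theta(n^2/\log n)$. There are at most $(9n+1)^r$ words of length at most $r$, so
$$\Pr_s\big[h^*(s)\le(1-\gamma)D\big]\le|V|^{-\gamma}\qquad(0<\gamma<1).\tag{1}$$
In particular, $\mathrm{avg}(h^*)=\Theta(n^2/\log n)$.

**Clusters.** Let $I$ be the set of levels strictly between $0$ and $R$. We call its $m=\lfloor n/2\rfloor-1$ elements *indices*. For distinct $i,j\in I$, the *cluster* $C_{ij}$ consists of the 24 images of $(i,j,n/2)$ under the rotations of the cube. Labeling each image by its rotation identifies all clusters with a single 24-element set.

For $\sigma\in\mathrm{Alt}(24)$ and $M\subseteq I\times I$, let $\sigma^M$ be the permutation that applies $\sigma$ to every $C_{ij}$ with $(i,j)\in M$ and $i\ne j$, and fixes all other positions.

**Model size.** A heuristic has *size* at most $S$ if a Boolean circuit with at most $S$ gates, counting output gates, computes its value in fixed-point binary from the sticker colors. Polynomial size includes ReLU networks with polynomially many weights of polynomial bit length, tables of polynomial size, and any polynomial-time combination of these.

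**Assumption 1** (Weak pseudorandom functions in $\mathsf{NC}^1$). There is a randomized polynomial-time algorithm that, on input $1^\lambda$, outputs a Boolean formula $F:\{0,1\}^\lambda\to\{0,1\}$ of fan-in two and depth $O(\log\lambda)$ with the following property. For every polynomial $T$, all large $\lambda$ and all $t\le T(\lambda)$, no circuit of size $T(\lambda)$ distinguishes
$$(x_j,F(x_j))_{j\le t}\quad\text{from}\quad(x_j,y_j)_{j\le t}$$
with advantage more than $1/T(\lambda)$. Here the strings $x_j$ and bits $y_j$ are independent and uniform. The *subexponential form* requires the same for $T(\lambda)=2^{\lambda^\alpha}$, for some $\alpha\in(0,1)$.

Assumption 1 follows from the hardness, against polynomial-size circuits, of factoring Blum integers or of the decisional Diffie–Hellman problem (Naor & Reingold, 2004). It also follows from the hardness of learning with errors with a superpolynomial modulus-to-noise ratio (Banerjee et al., 2012). The appendix contains all proofs and a discussion of related work.

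## 3 Analysis of Small Heuristics

A *rectangle formula* is a binary tree whose leaves are sets $A\times B\subseteq I\times I$ and whose internal nodes take unions or intersections. The commutator construction of Barrington (1989) lets the cube evaluate such a formula in all clusters at once.

**Lemma 1.** *If $M$ has a rectangle formula of depth $d$ and $\sigma$ is a 3-cycle, then $\sigma^M$ is realized by a word of length $O(6^d\,n\log n)$. The word can be computed from the formula in time polynomial in this bound.*

We apply the lemma to sets of the form $\{(i,j):F_i(x_j)=1\}$, with one pseudorandom function for each row and one input for each column.

**Theorem 1** (Pseudorandom scrambles).

*(a) Under Assumption 1, for every $\varepsilon>0$ and all large $n$, there is a polynomial-time samplable word $w$ of length at most $n^{1+\varepsilon}$ such that polynomial-size circuits distinguish $goal\cdot w$ from a uniform state only with negligible advantage.*

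*(b) Under the subexponential form, there is a constant $C$ such that the following holds for all large $n$ and all $S\ge n$. There is a random word $w$ of length at most $n(\log S)^C$ such that circuits of size $S$ distinguish $goal\cdot w$ from a uniform state with advantage at most $1/S$.*

### 3.1 Bounds on the average heuristic value

The optimization problem of Futuhi & Sturtevant (2025), with a size budget $S$, has value
$$\mathrm{Opt}(n,S)=\max\{\mathrm{avg}(h):h\text{ is admissible and has size at most }S\}.$$

**Theorem 2.** *Under Assumption 1, $\mathrm{Opt}(n,n^c)\le n^{1+\varepsilon}$ for all fixed $c,\varepsilon>0$ and all large $n$. Under the subexponential form, for $n^2\le S\le2^n$,*
$$\Omega\!\left(\frac{n\sqrt{\log S}}{\log\log S}\right)\le\mathrm{Opt}(n,S)\le n(\log S)^{O(1)}.$$
*The lower bound is unconditional and is achieved by additive PDBs.*

Under the subexponential form, then, an admissible model with average value $n^{1.01}$ must have size $2^{n^{\Omega(1)}}$.

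**Remarks on overestimation rates.** A low overestimation rate on uniform states is easy to achieve. By (1), the heuristic that equals $D/2$ away from the goal has rate at most $|V|^{-1/2}$. Theorem 1 supplies a test that exposes every such heuristic. If a polynomial-size heuristic is at least $D/2$ on most states, then it overestimates most of our scrambles by a factor of $\Omega(n^{1-\varepsilon}/\log n)$. The test does not depend on the heuristic and needs no optimal solver.

### 3.2 Lower bounds on node expansions

A low heuristic forces A\* to explore far from the start. To count the expansions, we must also show that the paths it follows end in many *distinct* states. The next theorem does this with the best possible exponent and needs no assumption.

**Theorem 3.** *Let $h$ be any heuristic. If $\Pr_s[h(s)>L]=o(n^{-2})$ for some $L=o(n^2/\log n)$, then A\* is nearly exhaustive with $h$.*

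Theorems 1 and 3 together give our main result.

**Theorem 4.** *Under Assumption 1, A\* is nearly exhaustive with every admissible heuristic of polynomial size. More generally, this holds for every polynomial-size heuristic that satisfies, for some fixed $\varepsilon>0$,*
$$h(s)\le n^{1-\varepsilon}h^*(s)+n^{2-\varepsilon}\qquad\text{for all }s\in V.\tag{2}$$
*Under the subexponential form, it holds for all such heuristics of size at most $2^{n^c}$, where $c=c(\varepsilon)>0$.*

Condition (2) covers weighted A\* with any weight up to $n^{1-\varepsilon}$. It also covers heuristics whose additive overestimation is at most $n^{2-\varepsilon}$.

### 3.3 Suboptimality of arbitrary solvers

One could also replace A\* by a learned policy, a beam search or any other efficient method. We determine the exponent of the best guarantee that such a method can offer.

**Theorem 5.** *Under Assumption 1, for every $\varepsilon>0$, no polynomial-size circuit family or randomized polynomial-time algorithm solves every state $s$ in at most $n^{1-\varepsilon}h^*(s)$ moves. Unconditionally, a deterministic polynomial-time algorithm solves every state $s$ in $O(n/\log n)\cdot h^*(s)$ moves.*

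## 4 Pattern Databases and Local Networks

For two standard families of heuristics we can drop both Assumption 1 and the limit on size.

**Cost-partitioned PDBs.** A *$k$-pattern* $P$ is a set of at most $k$ orbits of positions under $G$. Given move costs $c_P\ge0$, its PDB value at $s$ is the least cost of a word that gives these positions their goal colors. A *$k$-PDB heuristic* sums the values of any number of $k$-patterns, where $\sum_Pc_P(o)\le1$ for every move $o$.

The patterns and costs may be chosen separately for each evaluated state. The definition therefore includes maxima of PDBs and optimal nonnegative cost partitioning (Katz & Domshlak, 2010).

**Local networks.** A heuristic is *$k$-local* if it is a sum of any number of real functions, of either sign, each depending on the colors at no more than $k$ positions. An example is a network whose output is a linear function of units that each see at most $k$ stickers.

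**Theorem 6.** *Let $96\le k\le n^2$.*

*(a) Every $k$-PDB heuristic is $O(n\sqrt k)$ at every state.*

*(b) Every admissible $k$-local heuristic has average value $O(n\sqrt k\log^2n)$.*

*(c) Some admissible heuristic belongs to both families and has average value $\Omega(n\sqrt k/\log k)$.*

*(d) If $k\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then A\* is nearly exhaustive with every heuristic in (a) or (b).*

A network trained to compress a PDB without overestimating it is bounded by that PDB, so the conclusions of (a) and (d) apply to it too.

## 5 Conclusion and Future Work

Under a standard cryptographic assumption, a heuristic for large Rubik's Cubes cannot be small, admissible and informative at once. No small admissible model reduces the exponent of the number of states that A\* expands. For PDBs and local networks that read $k$ stickers at a time, the best average value is $n\sqrt k$ up to logarithmic factors, with no assumption.

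The results are asymptotic and give no numerical bound for the $3\times3\times3$ cube. We also leave three questions open:

1. Is $1/2$ the true exponent of $\log S$ in Theorem 2?
2. Is a scramble of $n^{1+\varepsilon}$ *independent uniform* moves pseudorandom? Our scrambles are specially constructed.
3. What is the corresponding expansion bound for bidirectional search?

# Appendix

## A Related Work

Recent approaches to learned admissible heuristics enforce admissibility empirically (Futuhi & Sturtevant, 2025; Sahay, 2026), build it in through cost partitioning (Barral et al., 2026), or prove it formally (Pereira et al., 2026). Theorem 4 does not depend on how admissibility is obtained.

The closest negative result is that of Pendurkar et al. (2022), who argue from worst-case hardness that high-precision approximations of $h^*$ do not scale on NP-hard problems. Our bounds hold on almost every state and allow errors of a polynomial factor. Helmert & Mattmüller (2008) bound the accuracy of particular heuristic families in planning domains. Helmert & Röger (2008) show that even almost perfect heuristics can leave exponentially many expansions. Eden et al. (2022) study tradeoffs between label size and the running time of A\*.

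For the Rubik's Cube, Demaine et al. (2011) find the order of the diameter, and Demaine et al. (2018) prove that exact optimal solving is NP-complete. Mrzyglocki et al. (2026) come within a factor of $1.15+o(1)$ of the optimal *worst-case* number of moves. Theorem 5 instead compares a solution with the optimum for the given state.

Several of our tools come from earlier work.

- Using pseudorandomness to rule out efficient certificates of hardness is the natural proofs argument of Razborov & Rudich (1997); see also Kabanets & Cai (2000).
- Lemma 1 applies the construction of Barrington (1989) to formulas of the kind studied by Pudlák et al. (1988).
- The matrix $(F_i(x_j))$ is the synthesizer of Naor & Reingold (1999).
- Lemma 2(a) and the batching in Theorem 5 are essentially due to Demaine et al. (2011). We include proofs in the form we need.
- Demaine et al. (2018) encode data by conjugating a row move with column moves. Lemma 5 combines this device with Shannon's random coding.
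- Theorem 6(b) uses the standard distance bound for product codes.

## B Proofs for the Cube Group

An *$i$-move* is a move at level $\pm i$ with $i\in I$. Its axis, sign and angle form its *type*, so there are 18 types. The remaining moves, at levels $\pm R$ and $0$, are *frame moves*. There are at most 27 of them.

The *indices of a position* are the absolute values of its coordinates that lie in $I$. A position has at most two indices, and moves preserve them. The positions with two indices $i,j$ form the disjoint union $C_{ij}\cup C_{ji}$. Every move preserves every cluster, because it acts on each position either trivially or as a rotation of the cube. We use two further facts throughout.

- **Locality.** An $i$-move fixes every position that does not have index $i$.
- **Symmetry.** A permutation of $I$, applied to coordinates while keeping signs, permutes the positions. It fixes $goal$, commutes with frame moves, and renames the indices of the other moves without changing their types. Likewise, the action on positions with indices in $\{i,j\}$ depends on $n$ only through its parity.

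A *template* is an element of the free group on the frame moves, 18 *row letters* and 18 *column letters*, one letter of each kind per type. Given disjoint $A,B\subseteq I$, we turn a template $\omega$ into a word $\omega(A,B)$. Each row letter is replaced by the product of the $i$-moves of its type over $i\in A$, and each column letter by the corresponding product over $B$.

Call $\omega$ *balanced* if deleting all row letters makes it trivial in the free group, and so does deleting all column letters. Balanced templates form a normal subgroup. By locality, a balanced $\omega(A,B)$ moves only positions with one index in $A$ and one in $B$. By symmetry, it acts in the same way on $C_{ij}\cup C_{ji}$ for all $(i,j)\in A\times B$.

We write $[\alpha,\beta]=\alpha^{-1}\beta^{-1}\alpha\beta$. If the supports of two permutations $\alpha,\beta$ meet in exactly one point $p$, then
$$[\alpha,\beta]\text{ is the 3-cycle }(p,\ p\beta,\ p\alpha).\tag{3}$$

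**Lemma 2.** *Let $\sigma\in\mathrm{Alt}(24)$ and $A,B\subseteq I$.*

*(a) If $A\cap B=\emptyset$, then $\sigma^{A\times B}$ is realized with $O(1)$ frame moves, $O(1)$ moves of each index in $A\cup B$, and no other moves.*

*(b) In general, $\sigma^{A\times B}$ is realized with $O(n\log n)$ moves.*

*Proof.* (a) It suffices to find a balanced template that acts as $\sigma$ on $C_{ij}$ and trivially on $C_{ji}$. Let $p=(i,j,n/2)$. Let $X$ be a quarter turn about the $x$-axis, and let $Z$ be the quarter turn $(x,y,z)\mapsto(y,-x,z)$. Let $a$ and $a'$ be the moves that apply $X$ at levels $x=i$ and $x=j$, and let $U$ apply $Z$ at level $z=R$.

A position moved by both $a$ and $Ua'U^{-1}$ has $x=i$, and its image under $U$ has $x=j$. It must therefore be moved by $U$ and have $y=j$, so it is $p$. The image of $p$ under $Ua'U^{-1}$ is $pZX$, because $pZX$ has $|z|=i$ and is fixed by $U$. By (3), the balanced template $[a,Ua'U^{-1}]$ acts as a 3-cycle on $\{p,pX,pZX\}\subseteq C_{ij}$.

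Turning the six levels $\pm i,\pm j,\pm R$ about one axis acts on $C_{ij}\cup C_{ji}$ as a rotation of the whole cube. Conjugating by such templates gives a balanced 3-cycle on $\{p\rho,pX\rho,pZX\rho\}$ for every rotation $\rho$. Since $X$ and $Z$ generate the rotation group, these triples form a connected hypergraph on $C_{ij}$. A family of 3-cycles with connected supports generates the alternating group, which proves (a).

(b) Split $I$ into two halves. By (a), the pairs of $A\times B$ with one index in each half cost $O(m)$ moves. Now recurse within each half. ∎

Let $Q_1$ be the set of colorings of a cluster that use each color four times, and put $q=|Q_1|$. The group $\mathrm{Alt}(24)$ is transitive on $Q_1$, since swapping two equal colors corrects the parity of any permutation. By Lemma 2, the cluster colorings of a uniform state are therefore independent and uniform on $Q_1$. Only $O(n)$ positions lie outside clusters, so
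$$\ln|V|=(1+o(1))\,m^2\ln q.\tag{4}$$

We next handle the positions outside clusters. Let $\mathcal F_1$ be the group of templates without column letters, and let $\mathcal F_0$ be its subgroup generated by the frame moves. Let $K$ be the kernel of the map $\mathcal F_1\to\mathcal F_0$ that deletes row letters. For $\kappa\in K$, the word $\kappa(i):=\kappa(\{i\},\emptyset)$ fixes every position without index $i$.

For $J\subseteq I$, let $G_J$ be the group generated by the frame moves and the moves with index in $J$. By Lemma 2(a), it contains $N_J=\prod_{i\ne j\in J}\mathrm{Alt}(C_{ij})$.

**Lemma 3.** *There are finite sets $\mathcal U\subseteq\mathcal F_0$ and $\mathcal K\subseteq K$, depending only on the parity of $n$, with the following property for every $J\subseteq I$. If $u\in\mathcal U$, $\kappa_i\in\mathcal K$ for $i\in J$, and $\nu\in N_J$ are independent and uniform, then*
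$$u\prod_{i\in J}\kappa_i(i)\cdot\nu$$
*is uniform on $G_J$. In particular, every element of $G_J$ has this form.*

*Proof.* Define a homomorphism $\psi$ on $\mathcal F_1$ that records two things about a template $\omega$:

1. the permutation that $\omega(\{i\},\emptyset)$ induces on the positions whose indices lie in $\{i,j\}$, for any $j\ne i$;
2. the exponent sum of each letter modulo 2.

Its image is finite and depends only on the parity of $n$. Let $\mathcal U$ and $\mathcal K$ contain one representative of each element of $\psi(\mathcal F_0)$ and $\psi(K)$, respectively.

Let $w$ belong to the free group on the generators of $G_J$. Let $\pi_0(w)\in\mathcal F_0$ keep its frame moves, and let $\pi_i(w)\in\mathcal F_1$ keep its frame moves and $i$-moves. Define the homomorphism
$$\Psi(w)=\big(\psi\pi_0(w),\,(\psi\pi_i(w))_{i\in J}\big).$$
Since $\pi_0(w)^{-1}\pi_i(w)\in K$, its image lies in
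$$\{(\gamma,(\gamma\gamma_i)_{i\in J}):\gamma\in\psi(\mathcal F_0),\ \gamma_i\in\psi(K)\}.$$
The words $u\prod_i\kappa_i(i)$ map bijectively onto this set, because $\pi_0$ sends such a word to $u$ and $\pi_i$ sends it to $u\kappa_i$. They therefore form a transversal of $\ker\Psi$.

By locality and symmetry, a word in $\ker\Psi$ fixes every position with at most one index in $J$. All its exponent sums are even, so it is an even permutation on each cluster. It thus represents an element of $N_J$. Hence a uniform member of the transversal lies in a uniform left coset of $N_J$, and multiplying by $\nu$ makes it uniform on $G_J$. ∎

We call $u\prod_{i\in I}\kappa_i(i)$ a *prefix*. It uses $O(n)$ frame moves and $O(1)$ moves of each index.

*Proof of Lemma 1.* We induct on $d$, for all 3-cycles simultaneously. Lemma 2(b) handles the leaves. By (3), every 3-cycle $\sigma$ equals $[\alpha,\beta]$ for some 3-cycles $\alpha,\beta$. Checking one cluster at a time gives
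$$\sigma^{M\cap M'}=[\alpha^M,\beta^{M'}],\qquad\sigma^{M\cup M'}=\sigma^M\sigma^{M'}\big(\sigma^{M\cap M'}\big)^{-1}.$$
Each level of the formula multiplies the length by at most 6. ∎

## C Proofs for Pseudorandom Scrambles

*Proof of Theorem 1.* Let $\lambda\ge\log n$ be a parameter.

**Construction.** Factor every element of $\mathrm{Alt}(24)$ into 3-cycles and concatenate the factorizations. This gives a sequence of constant length $c_0$. Repeat it $\lambda$ times to obtain $\sigma_1,\dots,\sigma_{c_0\lambda}$. The scramble is generated as follows.

1. Draw a uniform prefix $w_0$.
2. For each $r\le c_0\lambda$, independently draw formulas $F_{r,i}$ for $i\in I$ and uniform strings $x_{r,j}\in\{0,1\}^\lambda$ for $j\in I$. Set $M_r=\{(i,j):F_{r,i}(x_{r,j})=1\}$.
3. Output $w_0$ followed by the words of Lemma 1 for $\sigma_1^{M_1},\dots,\sigma_{c_0\lambda}^{M_{c_0\lambda}}$.

**Length.** Push the negations in each formula to its leaves. By duplicating subformulas, pad all the formulas to the same complete binary tree of depth $O(\log\lambda)$, with alternating OR and AND levels. They now differ only in the literals at their leaves. The set of pairs $(i,j)$ for which leaf $v$ of $F_{r,i}$ is true on $x_{r,j}$ is
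$$\bigcup_z\{i:\text{leaf }v\text{ of }F_{r,i}\text{ is }z\}\times\{j:z(x_{r,j})=1\},$$
where $z$ ranges over the $2\lambda$ literals. So $M_r$ has a rectangle formula of depth $O(\log\lambda)$. By Lemma 1, the scramble has length at most $n\lambda^{c_1}$ for a constant $c_1$, and it is computable in time polynomial in $n\lambda$.

**Uniform matrices.** Suppose first that all entries of all $M_r$ were independent uniform bits. Each cluster would then receive an independent random subproduct of $\sigma_1,\dots,\sigma_{c_0\lambda}$.

A random subproduct of one period takes every value in $\mathrm{Alt}(24)$ with probability at least $2^{-c_0}$. Its law is therefore a mixture that gives weight $2^{-c_0}$ to the uniform distribution. The product of $\lambda$ periods is within $(1-2^{-c_0})^\lambda$ of uniform in total variation. By Lemma 3, the final state would be within $m^2(1-2^{-c_0})^\lambda$ of uniform on $V$.

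**Hybrid argument.** Replace the $c_0\lambda m$ rows of the matrices by fresh uniform bits, one row at a time. Suppose a circuit of size $S$ distinguishes two consecutive hybrids, which differ in row $i$ of $M_r$.

Given a challenge $(x_j,y_j)_{j\in I}$, set $x_{r,j}=x_j$ and use $(y_j)_j$ as that row. Generate the prefix and all other rows as in the two hybrids, compute the resulting state cluster by cluster, and run the circuit. By averaging, all randomness other than the challenge can be fixed without reducing the advantage. This gives a distinguisher for Assumption 1 of size at most $S+(n\lambda)^{c_2}$, for a constant $c_2\ge1$.

Consequently, if $S+(n\lambda)^{c_2}\le T(\lambda)$, a circuit of size $S$ distinguishes the scrambled state from a uniform one with advantage at most
$$\frac{c_0\lambda m}{T(\lambda)}+m^2(1-2^{-c_0})^\lambda.\tag{5}$$

For (a), take $\lambda=\lfloor n^{\varepsilon/c_1}\rfloor$. Since $T$ may be any polynomial, the advantage is negligible. For (b), take $\lambda=\lceil(\log_2S)^{2/\alpha}\rceil$. Then $T(\lambda)\ge S^{\log_2S}$ and $\lambda\ge(\log_2S)^2$. For large $n$ and $S\ge n$, the size condition holds and (5) is at most $1/S$. ∎

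*Proof of Theorem 2.* Let $h$ be admissible and of size $S$, and let $L$ bound the length of a scramble from Theorem 1. The test "$h(s)>L$" has size $O(S)$, and by admissibility it never accepts a scrambled state. Hence $\Pr_s[h(s)>L]\le\eta$, where $\eta$ is the distinguishing advantage for that size. By Proposition 1,
$$\mathrm{avg}(h)\le L+O(\eta n^2).$$
The two upper bounds follow from Theorem 1(a) with $\varepsilon/2$, and from Theorem 1(b) with size $S^2$.

For the lower bound, use the heuristic constructed in the proof of Theorem 6(c). With block size $b$, it has average value $\Omega(nb/\log b)$. It adds at most $n$ lookups in tables with $2^{O(b^2)}$ entries each. For $b=\lfloor c\sqrt{\log S}\rfloor$ with a sufficiently small constant $c$, its size is at most $S$ for large $n$. ∎

## D Node Expansions of A\*

We construct a random word of length about $D$, independent of the start state, whose endpoint has almost full entropy. The idea is to let most moves encode almost $\log_2n$ bits each, through the time at which they are made.

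Let $a(i)$ be the move that applies $X$ at level $x=i$. Let $Q=Q_1\times Q_1$ be the set of colorings of $C_{ij}\cup C_{ji}$.

**Lemma 4.** *There are a finite set $\mathcal L\subseteq K$ and a constant $\theta<1$ with the following property. Apply $\kappa(j)^{-1}a(i)\kappa(j)$ with $\kappa$ uniform in $\mathcal L$. This defines a symmetric Markov chain $\mathsf P$ on $Q$, whose operator norm on vectors with zero sum is at most $\theta$.*

*Proof.* We first show that every $\sigma\in\mathrm{Alt}(C_{ij})$ is induced on $C_{ij}$ by $\kappa_\sigma(j)$ for some $\kappa_\sigma\in K$.

A quarter-turn $i$-move or $j$-move acts on $C_{ij}$ as a 4-cycle, with one position on each of the four faces around its axis. Each face move permutes the four positions of $C_{ij}$ on its own face and fixes the others, and a quarter turn does so transitively. Hence every $i$-move acts on $C_{ij}$ as a conjugate of a $j$-move by face moves. Make this substitution in the balanced template for $\sigma$ from Lemma 2. The result uses only frame moves and $j$-moves, and it becomes trivial when the $j$-moves are deleted. This gives $\kappa_\sigma$, and we set $\mathcal L=\{\kappa_\sigma:\sigma\in\mathrm{Alt}(24)\}$.

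Next, identify $C_{ji}$ with $C_{ij}$ by changing the sign of the coordinate whose absolute value is $i$. This map commutes with frame moves and $j$-moves, so $\kappa_\sigma(j)$ acts on the two clusters as $(\sigma,\sigma)$. The move $a(i)$ acts as a pair of 4-cycles, supported on the positions of $C_{ij}$ with $x=i$ and with $x=-i$. These supports are disjoint. Since $\mathrm{Alt}(24)$ is 8-transitive, one step of $\mathsf P$ applies a uniformly random ordered pair $(\tau,\tau')$ of disjoint 4-cycles. This distribution is invariant under inversion, so $\mathsf P$ is symmetric.

The group generated by these pairs contains nontrivial elements
$$(\tau,\tau')(\tau,\tau'')^{-1}=(1,\tau'\tau''^{-1}).$$
It is also invariant under simultaneous conjugation by $\mathrm{Sym}(24)$. It therefore contains $1\times\mathrm{Alt}(24)$, and likewise $\mathrm{Alt}(24)\times1$. So $\mathsf P$ is irreducible.

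A step fixes any coloring that is constant on each of its two cycles, so $\mathsf P$ is aperiodic. The norm bound holds for every symmetric, irreducible and aperiodic chain on a fixed finite set. ∎

Let $H$ denote Shannon entropy with natural logarithms.

**Lemma 5.** *There is a random word $W$ of length at most $(1+o(1))D$ such that $H(s\cdot W)\ge(1-o(1))\ln|V|$, uniformly over fixed states $s\in V$.*

*Proof.* Set
$$t=4\lceil\ln n\rceil,\qquad\Lambda=\lfloor n/\ln^3n\rfloor,\qquad b=\lfloor t\ln n/\ln|Q|\rfloor.$$
Choose $\lfloor m/b\rfloor$ disjoint blocks of $b$ indices and order them. The word $W$ has one *stage* for each block.

**One stage.** Let $B$ be a block, and let $A$ be the union of all later blocks. The stage consists of $t$ independent steps. In each step, draw a *codebook* of independent uniform $\kappa_{p,j}\in\mathcal L$, for $p\le\Lambda$ and $j\in B$. Also draw independent uniform *choices* $p(i)\in\{1,\dots,\Lambda\}$ for $i\in A$. With $v_p=\prod_{j\in B}\kappa_{p,j}(j)$, the step is the word
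$$\prod_{p=1}^{\Lambda}\Big(v_p^{-1}\prod_{i\in A:\,p(i)=p}a(i)\ \ v_p\Big).$$
Its length is $|A|+O(\Lambda b)$. By locality, it acts as follows.

- On $C_{ij}\cup C_{ji}$ with $i\in A$ and $j\in B$, it acts as $\kappa_{p(i),j}(j)^{-1}a(i)\kappa_{p(i),j}(j)$.
- On positions with no index in $A$, it acts trivially.
- On positions with no index in $B$, it acts as $\prod_{i\in A}a(i)$, whose fourth power is trivial.

Since 4 divides $t$, the stage changes only clusters with one index in $A$ and one in $B$.

**Length.** For $i\in A$, call $\bigcup_{j\in B}(C_{ij}\cup C_{ji})$ a *strip*. The strips of all stages are pairwise disjoint, and their number is
$$N=b\binom{\lfloor m/b\rfloor}{2}=(1+o(1))\frac{m^2}{2b}.$$
By (4) and $|Q|=q^2$, the length of $W$ is at most
$$tN+O(t\Lambda m)=(1+o(1))\frac{m^2\ln q}{\ln n}=(1+o(1))D.$$

**Entropy of a strip.** Fix a strip. Run its stage twice from the coloring given by $s$, with the same random codebooks and independent choices. We bound the probability $\chi$ that the two outcomes coincide.

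Condition on both sequences of choices, and suppose they differ in $r$ steps. For each $j\in B$, the pair of colorings evolves on $Q\times Q$, independently for different $j$. A step with different choices applies $\mathsf P\otimes\mathsf P$, which multiplies the $\ell_2$ distance from the uniform law by at most $\theta$. A step with equal choices applies an average of permutations, which does not increase that distance. The initial distance is at most 1. By Cauchy–Schwarz, the two colorings for $j$ coincide with probability at most $1/|Q|+\sqrt{|Q|}\,\theta^r$.

The probability that $r<\sqrt t$ is at most $2^t\Lambda^{-(t-\sqrt t)}$. Therefore
$$\chi\le2^t\Lambda^{-(t-\sqrt t)}+\Big(\frac1{|Q|}+\sqrt{|Q|}\,\theta^{\sqrt t}\Big)^b\le|Q|^{-(1-o(1))b}.$$
Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, the final coloring of the strip has conditional entropy at least $-\ln\chi$ given the codebooks.

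**Total entropy.** Given all the codebooks, different strips depend on disjoint sets of choices and are independent. Hence
$$H(s\cdot W)\ge H(s\cdot W\mid\text{codebooks})\ge(1-o(1))Nb\ln|Q|=(1-o(1))\ln|V|.\qquad∎$$

*Proof of Theorem 3.* Fix $\gamma\in(0,1/4)$ and put $r=\lfloor(1-2\gamma)D\rfloor$. Let $W'$ consist of the first $r$ moves of $W$, or all of $W$ if it is shorter. The rest of $W$ has length at most $(2\gamma+o(1))D$, so it takes at most $|V|^{2\gamma+o(1)}$ values. By Lemma 5, every fixed $s$ satisfies
$$H(s\cdot W')\ge(1-2\gamma-o(1))\ln|V|.\tag{6}$$

Call $(s,W')$ *good* if $h^*(s)>(1-\gamma)D$ and $h\le L$ at every state on the path $s=s_0,s_1,\dots$ traced by $W'$. Let $s$ be uniform and independent of $W'$. Given $W'$, each $s_l$ is then uniform, because a fixed word permutes $V$. By (1) and a union bound, the pair fails to be good with probability at most
$$|V|^{-\gamma}+(r+1)\cdot o(n^{-2})=o(1).$$

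For large $n$ we have $r+L\le(1-\gamma)D$. We claim that for a good pair, A\* started at $s$ expands each $s_l$ with $g(s_l)\le l$ at some time. This is the standard argument of Dechter & Pearl (1985). The claim holds for $s_0$. Once $s_{l-1}$ has been expanded in this way, $g(s_l)\le l$ holds for the rest of the search. If $s_l$ were never expanded with such a value, reopening would keep it in `OPEN` with
$$f(s_l)\le r+L<h^*(s).$$
Then $goal$, whose $f$-value is at least $h^*(s)$, could never be selected. This proves the claim.

Let $E(s)$ be the number of distinct states expanded from $s$. Let $\beta(s)$ be the probability over $W'$ that $(s,W')$ is not good. By Markov's inequality, $\beta(s)\le\gamma$ for a $1-o(1)$ fraction of states. For these states, conditioning on whether the pair is good gives
$$H(s\cdot W')\le\ln2+\ln E(s)+\gamma\ln|V|.$$
With (6), this yields $E(s)\ge|V|^{1-3\gamma-o(1)}$. Since $\gamma$ was arbitrary, A\* is nearly exhaustive. ∎

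*Proof of Theorem 4.* Take the scrambles of length at most $n^{1+\varepsilon/2}$ from Theorem 1(a). By (2), every scrambled state has $h\le L:=2n^{2-\varepsilon/2}$. Hence $\Pr_s[h(s)>L]$ is negligible, and Theorem 3 applies.

Under the subexponential form, let $c=\varepsilon/(3C)$ and use Theorem 1(b) with $S=2^{2n^c}$. For large $n$, the scrambles again have length at most $n^{1+\varepsilon/2}$, the threshold test has size at most $S$, and the advantage is negligible. ∎

## E Suboptimality of Arbitrary Solvers

*Proof of Theorem 5.*

**Hardness.** Run the supposed solver, and accept if it outputs a valid solution of length at most $D/2$. On scrambles of length at most $n^{1+\varepsilon/2}$, it finds a solution of length at most $n^{2-\varepsilon/2}\le D/2$ with constant probability. On uniform states, the test accepts with probability at most $|V|^{-1/2}$, by (1). After fixing the solver's random bits, this contradicts Theorem 1(a).

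**A subroutine.** Suppose we are given $J\subseteq I$ such that some element of $G_J$ solves $s$. We find a solution of length $O(1+|J|^2/\log(|J|+2))$ in polynomial time.

By Lemma 3, some word $u\prod_{i\in J}\kappa_i(i)$ gives the goal color to every position with at most one index in $J$. The outcome at positions with no index in $J$ depends only on $u$. The outcome at positions whose only index in $J$ is $i$ depends only on $u$ and $\kappa_i$. So we find such a word by trying each $u$ and then choosing each $\kappa_i$ separately.

Each remaining cluster $C_{ij}$, with $i,j\in J$, is solved by some $\sigma_{ij}\in\mathrm{Alt}(24)$. If $|J|\ge2$, split $J$ into $O(|J|/\log|J|)$ blocks of size at most $\lceil\frac12\log_2|J|\rceil$. For each block $B$, each $\sigma$ and each nonempty $B'\subseteq B$, apply $\sigma^{A\times B'}$, where
$$A=\big\{i\in J\setminus B:\{j\in B:\sigma_{ij}=\sigma\}=B'\big\}.$$
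By Lemma 2(a), this costs $O(|J|+|B|2^{|B|})=O(|J|)$ moves per block. The $O(|J|\log|J|)$ clusters with both indices in one block are solved individually.

**The algorithm.** If $s=goal$, return the empty word. Otherwise, call two indices *equivalent* if exchanging them leaves $s$ unchanged. This is an equivalence relation, because the permutations of $I$ that fix $s$ form a group. Run the subroutine with $J=I$. If some class $I_1$ has more than $m/2$ elements, also run it with $J=I\setminus I_1$. Return the shortest valid solution found.

Let $\ell=h^*(s)\ge1$. If $\ell\ge m/2$, the first run has ratio $O(n/\log n)$. Otherwise, let $w$ be an optimal solution and let $I_0$ be the set of indices it never moves. Then $|I_0|\ge m-\ell>m/2$. Permutations of $I_0$ commute with $w$ and fix $goal$, so they fix $s$. Thus $I_1$ exists and contains $I_0$, and $|I\setminus I_1|\le\ell$.

Delete from $w$ all moves with index in $I_1$, obtaining $w'$. Both $s$ and $w'$ are invariant under permutations of $I_1$, so $s\cdot w'$ is too. By locality, $s\cdot w'$ agrees with $s\cdot w=goal$ at all positions with no index in $I_1\setminus I_0$. Since $|I_0|\ge2$, some permutation of $I_1$ carries any given position to such a position. Hence $s\cdot w'=goal$.

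The second run therefore succeeds. Its solution has length $O(1+\ell^2/\log(\ell+2))$, which is $O(n/\log n)\cdot\ell$. ∎

## F Proofs for Pattern Databases and Local Networks

*Proof of Theorem 6.*

**(a)** Fix a state $s$ and a $k$-pattern $P$. By Lemma 3, some prefix solves all positions outside clusters. Form a graph on $I$ with an edge $\{i,j\}$ whenever $P$ contains $C_{ij}$ or $C_{ji}$. It has at most $k$ edges, so at most $2\sqrt k$ vertices have degree above $\sqrt k$.

Assign each edge to an endpoint of degree above $\sqrt k$ if it has one, and to either endpoint otherwise. Every vertex then has at most $2\sqrt k$ incident edges assigned to other vertices.

For each $i$, solve the clusters assigned to $i$ with $O(1)$ applications of Lemma 2(a). Use one rectangle $\{i\}\times B$ and one rectangle $B\times\{i\}$ for each $\sigma\in\mathrm{Alt}(24)$. Including the prefix, this solves $P$ with $O(n)$ frame moves and $O(\sqrt k)$ moves of each index. The PDB value of $P$ is therefore at most
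$$O(n)\sum_{o\text{ frame}}c_P(o)+O(\sqrt k)\sum_{o\text{ not frame}}c_P(o).$$
Summing over $P$ gives at most $27\cdot O(n)+18m\cdot O(\sqrt k)=O(n\sqrt k)$.

**(b)** We construct, for any $k\ge1$, a random word of length at most $L_k=O(n\sqrt k\log^2n)$ with the following property: the colors it produces at any $k$ positions have exactly the same law as in a uniform state. A $k$-local heuristic then has the same mean under both distributions, and admissibility gives $\mathrm{avg}(h)\le L_k$.

*Uniform permutations from cyclic factors.* Let $d=24!$. There are $\sigma_1,\dots,\sigma_{c_3}\in\mathrm{Alt}(24)$ such that $\prod_l\sigma_l^{e_l}$ is exactly uniform when the $e_l$ are independent and uniform in $\mathbb Z_d$.

To see this, induct on $v=3,\dots,24$, starting from the trivial group $\mathrm{Alt}(2)$. A uniform element of $\mathrm{Alt}(v-1)$ becomes uniform on $\mathrm{Alt}(v)$ when followed by an independent even permutation that sends $v$ to a uniform point. For odd $v$, use a random power of a $v$-cycle. For even $v$, use a random power of an even permutation that exchanges the two halves of $\{1,\dots,v\}$. Follow it by a random power of a permutation that cycles each half.

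*A matrix with $k$-wise independent entries.* Let $r=\lceil\sqrt k\rceil$. There is a matrix $\Phi\in\{0,1\}^{m\times z}$ with $z=O(r\log n)$ in which any set of at most $r$ rows is linearly independent modulo every prime $p\le23$. Indeed, for a random matrix, each of the at most $(23m)^r$ relevant nontrivial combinations for a given prime vanishes with probability at most $2^{-z}$. Set
$$\mathbf E=\Phi Y^{\mathsf T}+Y'\Phi^{\mathsf T}\pmod d,$$
where $Y$ and $Y'$ are independent and uniform in $\mathbb Z_d^{m\times z}$.

Any $k$ entries of $\mathbf E$ are independent and uniform. Otherwise, the homomorphism from $(Y,Y')$ to those entries is not surjective, and so it is not surjective modulo some prime $p$ dividing $d$. Then some nonzero matrix $\Xi$ over $\mathbb F_p$, supported on those entries, satisfies $\Phi^{\mathsf T}\Xi=0$ and $\Xi\Phi=0$. Every nonzero row or column of $\Xi$ has more than $r$ nonzero entries. So $\Xi$ has at least $(r+1)^2>k$ nonzero entries, a contradiction.

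*The word.* Start with a uniform prefix. For each $l\le c_3$, draw an independent copy of $\mathbf E$ and apply $\sigma_l^{\mathbf E_{ij}}$ to every cluster $C_{ij}$. The matrix $\mathbf E$ is a sum of $2z$ outer products, and each of these is a sum of at most $d$ multiples of indicators of rectangles. By Lemma 2(b), the total length is $O(zn\log n)=O(n\sqrt k\log^2n)$.

Any $k$ clusters receive independent uniform elements of $\mathrm{Alt}(24)$, independently of the prefix. By Lemma 3, the colors at any $k$ positions have the required law.

**(c)** Let $2\le b\le m$, and choose $\lfloor m/b\rfloor$ disjoint blocks of $b$ indices. The pattern of a block $B$ consists of the $b(b-1)$ clusters with both indices in $B$. It is charged 1 for moves with index in $B$ and 0 for all other moves. This is a cost partition, so the sum of the PDB values is admissible.

The free moves act on the pattern through a group of order at most $4^6$, generated by the six face turns. Hence at most $4^6\big(4^6(18b+1)\big)^r$ colorings of the pattern have PDB value at most $r$. In a uniform state, the coloring of the pattern is uniform over $q^{b(b-1)}$ possibilities. Each PDB therefore has average value $\Omega(b^2/\log b)$, and the sum has average value $\Omega(nb/\log b)$. With $b=\lfloor\sqrt{k/24}\rfloor$, the sum is both a $k$-PDB heuristic and $k$-local.

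**(d)** For $k$-PDB heuristics, combine (a) with Theorem 3. Now let $h$ be admissible and $k$-local, and put $t=\lceil3\log_2n\rceil$. The function $h^t$ is $kt$-local, so the word from (b) with parameter $kt$ gives $\mathrm{avg}(h^t)\le L_{kt}^{\,t}$. By Markov's inequality,
$$\Pr_s[h(s)>2L_{kt}]\le2^{-t}\le n^{-3}.$$
For $k\le n^{2-\varepsilon}$ we have $L_{kt}=o(n^2/\log n)$, and Theorem 3 applies. ∎
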